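\documentclass[a4paper,12pt]{article}
\usepackage[english]{babel}
\usepackage{indentfirst}
\usepackage{amsfonts,amssymb,amsthm,amsmath}
\usepackage{hyperref}
\newtheorem{Th}{Theorem}
\newtheorem{Lm}{Lemma}
\newtheorem{coll}{Corollary}
\theoremstyle{remark}
\newtheorem{Rm}{Remark}
\newcommand{\Val}{\operatorname{Val}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\fu}{\mathfrak{u}}
\newcommand{\E}{\mathbb{E}}
\begin{document}
\title{Feedback extremal shift for continuous-time zero-sum Markov games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a zero-sum Markov game for $N$ interacting particles of finitely many types, with Lipschitz data and under the Isaacs condition. For each initial position there is a feedback, independent of $N$, that is optimal in the limiting differential game and, with sufficiently frequent control corrections, has error $O(N^{-1/2})$ and Gaussian tails in the Markov game. This answers a question of Averboukh. Moreover, a single feedback serves all initial positions outside a set of arbitrarily small measure, with error $O(\rho(N^{-1/2}))$ for any prescribed concave modulus $\rho$ such that $\int_0^1dr/\rho(r)<\infty$. An example shows that in the limiting game the exceptional set cannot be made null, and that the integral condition is necessary for the corresponding estimate in the time step. If the control is corrected continuously and optimality in the limiting game is not required, one feedback has error $O(N^{-\alpha})$ from every initial position, where $\alpha>0$ depends on the number of types.

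\vspace{3pt}\noindent\textbf{Keywords:} continuous-time Markov games, differential games, extremal shift, feedback strategies, universal strategies.
\end{abstract}

\section{Introduction}

This paper deals with memoryless strategies in a zero-sum game where two players control the transition rates of $N=1/h$ interacting particles. As $h\to0$, this Markov game turns into a deterministic differential game. Kolokoltsov \cite{Kol} proved that the values converge and that optimal nonanticipative strategies of the limiting game are near optimal for finite $N$. For control problems with one decision maker see \cite{Cecchin}, where the rate $\sqrt h$ is obtained.

A nonanticipative strategy uses the opponent's control. Averboukh \cite{Av1} avoided this by means of the control with guide strategies of Krasovskii and Subbotin \cite{KS}. His main theorem concerns a supersolution $\varphi$ of the Hamilton--Jacobi equation and holds in the limit of vanishing time step. It states that the expected payoff is at most $\varphi+O(\sqrt h)$, and that the payoff exceeds $\varphi+O(h^{1/3})$ with probability $O(h^{1/3})$. The estimate of the expectation was extended to generators of L\'evy--Khintchine type in \cite{Av2}. Both papers use strategies with memory. The conclusion of \cite{Av1} asks whether a deterministic feedback can be optimal in the differential game and near optimal in the Markov game.

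For feedbacks, the dependence on the initial position is essential. Aiming at a level set of the value function is optimal in the differential game for a given initial position \cite{KS} (see also \cite{MO}), but Subbotina \cite{Subbotina} showed that a feedback optimal for all positions need not exist. The general universal constructions \cite{KK,CLS} contain an accuracy parameter, and for a fixed value of this parameter they guarantee only approximate optimality.

We keep the assumptions of \cite{Av1} and prove the following.
\begin{itemize}
\item For a given initial position the answer to the question is positive. The classical aiming strategy has error $O(\sqrt h)$ as the time step vanishes. The tail bound is Gaussian, and the dependence on the step is explicit (Theorem \ref{th_one}).
\item One feedback, independent of $h$ and of the step, is exactly optimal in the differential game for all initial positions outside a set of arbitrarily small measure. For these positions an error $r$ of Theorem \ref{th_one} becomes $O(\rho(r))$, where $\rho$ is any prescribed concave modulus with $\int_0^1dr/\rho(r)<\infty$ (Theorem \ref{th_most}).
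\item With continuous correction of the control, another feedback is near optimal in the Markov game for all $h>0$ and all initial positions, at a slower algebraic rate (Theorem \ref{th_all}).
\item In the differential game, neither the exceptional set nor the integral condition of Theorem \ref{th_most} can be removed (Theorem \ref{th_ex}). In our example every feedback is optimal only on a nowhere dense part of an open set of initial states. This strengthens the nonexistence result of \cite{Subbotina}.
\end{itemize}

The one-step comparison with a stable motion is due to Krasovskii and Subbotin, and it was first applied to Markov chains in \cite{Av1}. Nested families of stable sets were used for another purpose in \cite{GKP}. The main new device here is to aim at a Cantor-like family of levels. Each gap in this family acts as a barrier once the noise and the step are small compared with its length.

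Section \ref{s_prel} describes the two games. Section \ref{s_fb} defines the strategies and states the results. Section \ref{s_key} estimates the probability of crossing a gap. Theorems \ref{th_one}--\ref{th_all} are proved in Section \ref{s_proof}, and Theorem \ref{th_ex} in Section \ref{s_ex}.

\section{Preliminaries}\label{s_prel}

Let $d\ge2$, and let $\Sigma_d\subset\mathbb R^d$ be the simplex of probability row vectors, with the Euclidean norm. Let $U$, $V$ be compact metric spaces. On $[0,T]\times\Sigma_d\times U\times V$ we are given a continuous Kolmogorov matrix $Q(t,x,u,v)$: its off-diagonal entries are nonnegative and its rows sum to zero. Put $f(t,x,u,v)=xQ(t,x,u,v)$. We assume that
\begin{itemize}
\item $f$ is $L$-Lipschitz in $x$, and the payoff $\sigma:\Sigma_d\to\mathbb R$ is $R$-Lipschitz, $R>0$;
\item for all $t$, $x$ and $\xi\in\mathbb R^d$ the Isaacs condition holds:
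$$H(t,x,\xi):=\min_{u\in U}\max_{v\in V}\langle\xi,f(t,x,u,v)\rangle=\max_{v\in V}\min_{u\in U}\langle\xi,f(t,x,u,v)\rangle.$$
\end{itemize}
Let $\gamma$ be a nondecreasing modulus of continuity of $f$ in $t$, and let $K$ be an upper bound of $\sum_{j\ne i}Q_{ij}$ for all $i$. If $e^1,\dots,e^d$ are the coordinate vectors, then
\begin{equation}\label{bounds}
f=\sum_{i\ne j}x_iQ_{ij}(e^j-e^i),\qquad \sum_{i\ne j}x_iQ_{ij}\le K,\qquad \|f\|\le M:=\sqrt2K.
\end{equation}
The diameter of $\Sigma_d$ is $\sqrt2$. Lebesgue measure on the line is denoted by $|\cdot|$.

For $h=1/N$ the particle system takes values in $\Sigma_d^h=\Sigma_d\cap h\mathbb Z^d$ and has the generator
$$\mathcal L^h_t[u,v]g(x)=\frac1h\sum_{i\ne j}x_iQ_{ij}(t,x,u,v)\,[g(x+he^j-he^i)-g(x)].$$
A \emph{motion} on $[s,T]$ consists of a filtered probability space satisfying the usual conditions, progressively measurable controls $u(\cdot)$, $v(\cdot)$, and an adapted c\`adl\`ag process $X$ in $\Sigma^h_d$ such that
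$$g(X(t))-\int_s^t\mathcal L^h_\tau[u(\tau),v(\tau)]g(X(\tau))\,d\tau$$
is a martingale for every $g$. The first player chooses $u$ to minimize $\E\sigma(X(T))$, and the second player chooses $v$ to maximize it.

We treat the limiting game as the case $h=0$. Here $\Sigma_d^0=\Sigma_d$, the controls are measurable functions, and $\dot X=f(t,X,u(t),v(t))$. All probabilities are then $0$ or $1$. This game has a value $\Val(t,x)$, with the following standard properties \cite{KS,Subbotin}.
\begin{itemize}
\item[(V1)] $\Val$ is continuous, $\Val(T,\cdot)=\sigma$, and $\min\sigma\le\Val\le\max\sigma$.
\item[(V2)] $\Val(t,\cdot)$ is $Re^{LT}$-Lipschitz.
\item[(V3)] For $t_*<t_+$, $w\in\Sigma_d$ and $v_*\in V$ there is a solution $\zeta:[t_*,t_+]\to\Sigma_d$ of
\begin{equation}\label{incl}
\dot\zeta(t)\in\operatorname{co}\{f(t,\zeta(t),u,v_*):u\in U\},\qquad\zeta(t_*)=w,
\end{equation}
such that $\Val(t_+,\zeta(t_+))\le\Val(t_*,w)$.
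\end{itemize}
Moreover, $\Val\le\varphi$ for every supersolution $\varphi$ of the problem $\partial_t\varphi+H(t,x,\nabla\varphi)=0$, $\varphi(T,\cdot)=\sigma$. Hence the upper bounds below remain true with $\varphi(s,y)$ in place of $\Val(s,y)$, which is the form used in \cite{Av1}.

\section{Feedback strategies}\label{s_fb}

A \emph{feedback} is an arbitrary function $\fu:[0,T]\times\Sigma_d\to U$. A motion is \emph{generated by $\fu$ with step $\delta$} if there is a deterministic partition $s=t_0<\dots<t_m=T$ with $t_{k+1}-t_k\le\delta$ such that
$$u(t)=\fu(t_k,X(t_k)),\qquad t\in[t_k,t_{k+1}).$$
No restriction is put on $v(\cdot)$. We call such a motion an \emph{$r$-motion from} $(s,y)\in[0,T]\times\Sigma_d$ if it starts at time $s$ at a point $y'\in\Sigma^h_d$ and
\begin{equation}\label{r_def}
h+\delta+\gamma(\delta)^2+\|y'-y\|^2\le r^2 .
\end{equation}
The value $h=0$ is allowed. For instance, if $Q$ is Lipschitz in $t$, $\delta\le h$, and $y'$ is a lattice point nearest to $y$, one can take $r=O(\sqrt h)$.

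Let $\Gamma_\delta(s,y)$ be the supremum of $\sigma(X(T))$ over the motions with $h=0$ and $X(s)=y$ generated by $\fu$ with step $\delta$. The infimum of $\lim_{\delta\downarrow0}\Gamma_\delta(s,y)$ over all feedbacks equals $\Val(s,y)$ \cite{KS}. A feedback attaining it is called \emph{optimal in the differential game at} $(s,y)$.

A control $u_*$ is \emph{extremal} for $(t,x,w)$ if $\max_v\langle x-w,f(t,x,u_*,v)\rangle=H(t,x,x-w)$. By the Isaacs condition there is also a \emph{counter-control} $v_*$ such that, for all $u$ and $v$,
\begin{equation}\label{saddle}
\langle x-w,f(t,x,u_*,v)\rangle\le H(t,x,x-w)\le\langle x-w,f(t,x,u,v_*)\rangle.
\end{equation}
Put $W_a(t)=\{w\in\Sigma_d:\Val(t,w)\le a\}$. A control \emph{aims at the level $a$} at the position $(t,x)$ if it is extremal for $(t,x,w)$, where $w$ is some point of $W_a(t)$ nearest to $x$. If $\Val(t,x)\le a$, then $w=x$, and every control aims at $a$.

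Given a closed set $A\subset\mathbb R$, define the feedback $\hat\fu_A$ by the rule
$$\hat\fu_A(t,x)\ \text{ aims at the level }\ a=\max\{a'\in A:a'\le\Val(t,x)\}.$$
If there is no such $a$, or if $W_a(t)$ is empty, the control is arbitrary. This feedback depends neither on $h$ nor on $\delta$.

\begin{Th}\label{th_one}
There is a constant $D$, depending only on $K$, $L$, $T$, with the following property. Let $(s,y)\in[0,T]\times\Sigma_d$ and $A=\{\Val(s,y)\}$. Then every $r$-motion from $(s,y)$ generated by $\hat\fu_A$ satisfies
\begin{enumerate}
\item[\rm(i)] $\E\sigma(X(T))\le\Val(s,y)+R\sqrt{\pi D}\,r$;
\item[\rm(ii)] $P\bigl(\sigma(X(T))\ge\Val(s,y)+R\lambda\bigr)\le2\exp\bigl(-\lambda^2/(Dr^2)\bigr)$ for all $\lambda>0$.
\end{enumerate}
In particular, $\hat\fu_A$ is optimal in the differential game at $(s,y)$.
\end{Th}

For $r$ of order $\sqrt h$ and $\lambda$ of order $h^{1/3}$, statement (ii) replaces the bound $O(h^{1/3})$ of \cite{Av1} by $2\exp(-c\,h^{-1/3})$ with some $c>0$.

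The order $\sqrt h$ and the Gaussian form of (ii) cannot be improved. Indeed, take $d=2$, $Q_{12}=Q_{21}=1$, $\sigma(x)=|x_1-1/2|$, $y=(1/2,1/2)$ and even $N$. Then $\Val(0,y)=0$, while by the central limit theorem $h^{-1/2}\sigma(X(T))$ converges in law to the modulus of a nondegenerate normal variable.

By a \emph{modulus} we mean a continuous, concave, nondecreasing function $\rho$ on $[0,\infty)$ that vanishes exactly at $0$. Our main result is the following.

\begin{Th}\label{th_most}
Let $\rho$ be a modulus such that
\begin{equation}\label{osgood}
\int_0^1\frac{dr}{\rho(r)}<\infty.
\end{equation}
Let $\mu$ be a finite Borel measure on $[0,T]\times\Sigma_d$ and let $\varepsilon\in(0,1)$. There exist a closed set $A\subset\mathbb R$, a constant $B$, and a closed set $S\subset[0,T]\times\Sigma_d$ whose complement has $\mu$-measure less than $\varepsilon$, such that for $(s,y)\in S$ every $r$-motion from $(s,y)$ generated by $\hat\fu_A$ satisfies
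\begin{enumerate}
\item[\rm(i)] $\E\sigma(X(T))\le\Val(s,y)+B(1+\sqrt{\pi D})\,\rho(r)$;
\item[\rm(ii)] $P\bigl(\sigma(X(T))\ge\Val(s,y)+B\rho(\lambda)\bigr)\le2\exp\bigl(-\lambda^2/(Dr^2)\bigr)$ for all $\lambda>0$.
\end{enumerate}
In particular, $\hat\fu_A$ is optimal in the differential game at every point of $S$. For $(s,y)\notin S$ both estimates hold with $\Val(s,y)+\varepsilon$ in place of $\Val(s,y)$.
\end{Th}

If $\rho(r)=r\ln^b(1/r)$ near zero, then (\ref{osgood}) holds exactly when $b>1$.

\begin{coll}\label{second}
The second player has feedbacks satisfying the symmetric estimates, which bound $\sigma(X(T))$ from below for every control of the first player.
\end{coll}

Thus no strategy of the first player guarantees less than $\Val(s,y)-O(\sqrt h)$, and the estimates above do express near optimality in the Markov game.

If the control is corrected continuously, the Markov game needs no exceptional set. The feedback in the next theorem is not claimed to be optimal in the differential game.

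\begin{Th}\label{th_all}
Let $\alpha=\frac13(3d+2)^{-2}$. There exist a Borel feedback $\fu^*$ and a constant $B^*$ such that, for all $h=1/N$ and $(s,y)\in[0,T]\times\Sigma_d^h$, every motion with $X(s)=y$ and $u(t)=\fu^*(t,X(t))$ satisfies
$$\E\sigma(X(T))\le\Val(s,y)+B^*h^\alpha.$$
\end{Th}

The last theorem shows that the restrictions in Theorem \ref{th_most} are needed already for $h=0$.

\begin{Th}\label{th_ex}
There exist a game satisfying the assumptions of Section \ref{s_prel}, with $d=3$ and $Q$ Lipschitz in $(t,x)$, and a nonempty relatively open set $O\subset\Sigma_3$, such that every feedback $\fu$ has the following properties.
\begin{enumerate}
\item[\rm(i)] For each $y\in O$ and all sufficiently small $\delta$, $\ \Gamma_\delta(0,y)\ge\Val(0,y)+\sqrt\delta/4$.
\item[\rm(ii)] The set of $y\in O$ such that $\fu$ is optimal in the differential game at $(0,y)$ is nowhere dense.
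\item[\rm(iii)] If a modulus $\rho$ violates (\ref{osgood}), then for almost every $y\in O$ (with respect to area)
$$\limsup_{\delta\downarrow0}\frac{\Gamma_\delta(0,y)-\Val(0,y)}{\rho(\sqrt\delta)}=\infty.$$
\end{enumerate}
\end{Th}

Consequently, the conclusion of Theorem \ref{th_most} holds for all games if and only if $\rho$ satisfies (\ref{osgood}).

\section{Key estimates}\label{s_key}

The first lemma is an exponential counterpart of \cite[Lemma 2.3.1]{KS} and \cite[Lemma 2]{Av1}.

\begin{Lm}\label{lm_step}
There are $\theta_0\in(0,1/3]$ and $\beta>0$, depending only on $K$, $L$, $T$, with the following property. Let $0<t_+-t_*\le\delta$ and $h+\delta+\gamma(\delta)^2\le r^2$. Put
$$\theta(t)=\theta_0e^{-\beta t}r^{-2},\qquad\Psi(t,\xi)=\exp\bigl(\theta(t)(\xi^2+r^2)\bigr).$$
Let $u_*$ be extremal for $(t_*,x_*,w)$, let $v_*$ be a counter-control, and let $\zeta$ solve (\ref{incl}). Then, on any event from $\mathcal F_{t_*}$ on which $X(t_*)=x_*$ and $u(\cdot)\equiv u_*$ on $[t_*,t_+)$,
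$$\E\bigl[\Psi(t_+,\|X(t_+)-\zeta(t_+)\|)\,\big|\,\mathcal F_{t_*}\bigr]\le\Psi(t_*,\|x_*-w\|).$$
\end{Lm}

\begin{proof}
The constants $C_1,C_2,C_3$ below depend only on $K$, $L$, $T$. For $t\in[t_*,t_+]$ and $x\in\Sigma_d$ write $\eta=x-\zeta(t)$ and $n=\|x-x_*\|$. For $u\in U$ and $v\in V$ consider
$$I=\langle\eta,f(t,x,u_*,v)-f(t,\zeta(t),u,v_*)\rangle.$$
We make three replacements in this expression.
\begin{itemize}
\item Replacing $f(t,\zeta(t),u,v_*)$ by $f(t,x,u,v_*)$ changes it by at most $L\|\eta\|^2$.
\item Replacing $(t,x)$ by $(t_*,x_*)$ in both values of $f$ changes it by at most $2\|\eta\|(\gamma(\delta)+Ln)$.
\item Replacing $\eta$ by $x_*-w$ changes it by at most $2M(n+M\delta)$.
\end{itemize}
The result is nonpositive by (\ref{saddle}). Since $\|\eta\|\le\sqrt2$, it follows that
$$I\le(L+1)\|\eta\|^2+\gamma(\delta)^2+2M^2\delta+(2\sqrt2L+2M)n.$$
Taking convex combinations over $u$, we get, for almost every $t$ and all $x$, $v$,
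\begin{equation}\label{shift}
2\langle\eta,f(t,x,u_*,v)-\dot\zeta(t)\rangle\le C_1(\|\eta\|^2+r^2+n).
\end{equation}
To absorb the term $C_1n$, introduce
$$Y(t,x)=\|x-\zeta(t)\|^2+C_1(t_+-t)\|x-x_*\|+r^2.$$
The middle term vanishes at $(t_*,x_*)$ and at $t=t_+$. So it suffices to show that $\exp(\theta(t)Y(t,X(t)))$ is a supermartingale on the given event.

Let $h>0$. A jump from $x$ to $x+he^j-he^i$ changes $Y$ by
$$\Delta_{ij}Y=2h\langle\eta,e^j-e^i\rangle+2h^2+C_1(t_+-t)\Delta_{ij}n,\qquad|\Delta_{ij}n|\le\sqrt2h.$$
Write $\mathcal L=\mathcal L_t^h[u_*,v]$. From (\ref{bounds}) and (\ref{shift}) we obtain
\begin{equation}\label{drift}
(\partial_t+\mathcal L)Y\le2\langle\eta,f(t,x,u_*,v)-\dot\zeta\rangle-C_1n+2Kh+C_1M\delta\le C_2Y.
\end{equation}
Further, $\|\eta\|\le\min(\sqrt2,\sqrt Y)$, $h\le\min(1,\sqrt Y)$, and $t_+-t\le\min(T,\sqrt{TY})$. Hence
$$|\Delta_{ij}Y|\le C_3h\min(1,\sqrt Y).$$
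Put $\theta_0=\min(1/3,1/C_3)$ and $\beta=C_2+KC_3^2$. Since $\theta h\le\theta_0$, we have $|\theta\Delta_{ij}Y|\le1$. The inequality $e^b\le1+b+b^2$ for $|b|\le1$ now gives
$$(\partial_t+\mathcal L)e^{\theta Y}\le e^{\theta Y}\bigl(-\beta\theta Y+C_2\theta Y+KC_3^2\theta^2hY\bigr)\le0.$$
Dynkin's formula finishes the case $h>0$.

If $h=0$, the function $\|X(t)-x_*\|$ is $M$-Lipschitz. So the derivative of $Y(t,X(t))$ obeys the bound (\ref{drift}), and $\theta(t)Y(t,X(t))$ does not increase.
\end{proof}

In the next two lemmas $\Val(s,y)\le a$, $\lambda>0$, and $\ell=\lambda e^{-LT}$. By (V3), the set $W_a(t)$ is nonempty for $t\ge s$. By (V2),
\begin{equation}\label{near}
\dist(x,W_a(t))<\ell\quad\Longrightarrow\quad\Val(t,x)<a+R\lambda.
\end{equation}

\begin{Lm}\label{lm_gap}
Put $D=e^{(\beta+2L)T}/\theta_0$. Let $a\in A$ and $A\cap(a,a+R\lambda)=\varnothing$. Then every $r$-motion from $(s,y)$ generated by $\hat\fu_A$ satisfies
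$$P\bigl(\sigma(X(T))\ge a+R\lambda\bigr)\le2\exp\bigl(-\lambda^2/(Dr^2)\bigr).$$
\end{Lm}

\begin{proof}
Put $\xi_k=\dist(X(t_k),W_a(t_k))$. Let $\kappa$ be the first $k$ with $\xi_k\ge\ell$, and let $\kappa=m$ if there is none.

Let $k<\kappa$. By (\ref{near}), either $\Val(t_k,X(t_k))\le a$, or $a$ is the largest element of $A$ not exceeding $\Val(t_k,X(t_k))$. In both cases the control on $[t_k,t_{k+1})$ aims at $a$. Let $w$ be the corresponding nearest point, and take $\zeta$ from (V3) for a counter-control $v_*$. Then $\zeta(t_{k+1})\in W_a(t_{k+1})$, so $\xi_{k+1}\le\|X(t_{k+1})-\zeta(t_{k+1})\|$.

Applying Lemma \ref{lm_step} to each of the finitely many values of $X(t_k)$, we see that $\Psi(t_{k\wedge\kappa},\xi_{k\wedge\kappa})$ is a supermartingale. Since $\xi_0\le\|y'-y\|\le r$, its initial value is at most $e^{2/3}<2$. Therefore
$$P(\xi_\kappa\ge\ell)\le2\exp(-\theta(T)\ell^2)=2\exp\bigl(-\lambda^2/(Dr^2)\bigr).$$
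If $\xi_\kappa<\ell$, then $\kappa=m$, and $\sigma(X(T))<a+R\lambda$ by (\ref{near}).
\end{proof}

Under continuous correction, the aiming rule may be violated on a small set of times.

\begin{Lm}\label{lm_cont}
Let $h>0$ and $y\in\Sigma^h_d$. Let $\fu$ be a Borel feedback, and let $E_x\subset[0,T]$, $x\in\Sigma^h_d$, be Borel sets. Suppose that $\fu(t,x)$ aims at $a$ whenever $x\in\Sigma_d^h$, $t\in[s,T]\setminus E_x$ and $\Val(t,x)<a+R\lambda$. Then every motion with $X(s)=y$ and $u(t)=\fu(t,X(t))$ satisfies
$$P\bigl(\sigma(X(T))\ge a+R\lambda\bigr)\le\frac{e^{4LT}}{\lambda^2}\Bigl(2KTh+8K\sum_{x\in\Sigma^h_d}|E_x|\Bigr).$$
\end{Lm}

\begin{proof}
Put $g(t,x)=\dist^2(x,W_a(t))$ for $t\ge s$. By (V1) and compactness, $g$ is lower semicontinuous. Let $w$ be any point of $W_a(t)$ nearest to $x$, let $v_*$ be a counter-control for $(t,x,w)$, and take $\zeta$ from (V3) on $[t,t+\tau]$. Then
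\begin{equation}\label{g_inc}
g(t+\tau,x)-g(t,x)\le\|x-\zeta(t+\tau)\|^2-\|x-w\|^2\le4K\tau.
\end{equation}
Thus $t\mapsto g(t,x)-4Kt$ is nonincreasing. Being lower semicontinuous, it is right-continuous. The singular part of the measure $dg(\cdot,x)$ is nonpositive.

Divide the first inequality of (\ref{g_inc}) by $\tau$ and let $\tau\downarrow0$. Wherever $\partial_tg$ exists, we get
$$\partial_tg(t,x)\le-2\min_u\langle x-w,f(t,w,u,v_*)\rangle\le-2H(t,x,x-w)+2Lg(t,x).$$
Next, $g(t,\cdot)\le\|\cdot-w\|^2$ with equality at $x$. Hence
$$(\partial_t+\mathcal L^h_t[u,v])g\le2Lg+2Kh+2\bigl[\langle x-w,f(t,x,u,v)\rangle-H(t,x,x-w)\bigr].$$
The last term is at most $8K$, and it is nonpositive if $u$ is extremal for $(t,x,w)$.

Let $\kappa$ be the first time at which $g(t,X(t))\ge\ell^2$, and let $\kappa=T$ if there is none. Integrate $\sum_xe^{-2Lt}g(t,x)\mathbf 1_{\{X(t)=x\}}$ by parts over $[s,\kappa]$. Using $g(s,y)=0$, (\ref{near}), and the assumption on $\fu$, we obtain
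$$e^{-2LT}\,\E g(\kappa,X(\kappa))\le2KTh+8K\sum_x|E_x|.$$
If $\sigma(X(T))\ge a+R\lambda$, then $g(\kappa,X(\kappa))\ge\ell^2$ by (\ref{near}) and right-continuity. It remains to apply Markov's inequality.
\end{proof}

\section{Near optimal strategies}\label{s_proof}

\begin{proof}[Proof of Theorem \ref{th_one}]
Lemma \ref{lm_gap} applies with $a=\Val(s,y)$ and every $\lambda>0$. This gives (ii). Integrating (ii) over $\lambda>0$ gives (i).
\end{proof}

\begin{Rm}
The control with guide strategy of \cite{Av1} satisfies the same two estimates, with $y'=y$ and $\varphi(s,y)$ in place of $\Val(s,y)$. Indeed, its guide $w_k$ takes finitely many values and is updated along a solution of (\ref{incl}). So $\Psi(t_k,\|X(t_k)-w_k\|)$ is a supermartingale by Lemma \ref{lm_step}, while $\sigma(w_m)\le\varphi(s,y)$.
\end{Rm}

For $l,p>0$ and $b\in\mathbb R$ put $G(b,p,l)=\bigcup_{n\in\mathbb Z}(b+np,\,b+np+l)$. Let $\nu$ be a finite Borel measure on $\mathbb R$. Averaging over $b\in[0,p]$ shows that
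\begin{equation}\label{aver}
\nu(G(b,p,l))\le\nu(\mathbb R)\,l/p\quad\text{for some }b.
\end{equation}

\begin{proof}[Proof of Theorem \ref{th_most}]
Let $\nu$ be the sum of the image of $\mu$ under $\Val$ and of Lebesgue measure on $[\min\sigma,\max\sigma+1]$. Put $\lambda_k=2^{-k}$ for $k\ge0$. By (\ref{aver}) there are sets $G_k=G(b_k,\rho(\lambda_k),R\lambda_k)$ with $\nu(G_k)\le R\,\nu(\mathbb R)\lambda_k/\rho(\lambda_k)$. We have
$$\sum_{k\ge0}\frac{\lambda_k}{\rho(\lambda_k)}\le2\int_0^1\frac{dr}{\rho(r)}<\infty.$$
Choose $k_0$ so that $\sum_{k\ge k_0}\nu(G_k)<\varepsilon$, and put
$$A=\mathbb R\setminus\bigcup_{k\ge k_0}G_k,\qquad S=\{(s,y):\Val(s,y)\in A\}.$$
Both sets are closed, and the complement of $S$ has $\mu$-measure less than $\varepsilon$. Take $B\ge2+R/\rho(1)$ so large that $B\rho(\lambda_{k_0})>\max\sigma-\min\sigma$.

Given $(s,y)$, let $c$ be the least element of $A$ with $c\ge\Val(s,y)$. Since $\nu$ includes Lebesgue measure, $c$ exists and $c\le\Val(s,y)+\varepsilon$. On $S$ we have $c=\Val(s,y)$. Thus it suffices to prove (i) and (ii) with $c$ in place of $\Val(s,y)$.

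If $\lambda>\lambda_{k_0}$, the event in (ii) is empty. Otherwise choose $k\ge k_0$ with $\lambda_k/2<\lambda\le\lambda_k$. The set $G_k$ contains an interval $(b,b+R\lambda_k)$ with $c\le b\le c+\rho(\lambda_k)$. Put $a=\max(A\cap[c,b])$. Then $A\cap(a,a+R\lambda)=\varnothing$. By concavity of $\rho$,
$$a+R\lambda\le c+2\rho(\lambda)+R\lambda\le c+B\rho(\lambda).$$
So (ii) follows from Lemma \ref{lm_gap}.

For real $j\ge1$ we have $\rho(jr)\le j\rho(r)$. Hence (ii) with $\lambda=jr$ gives $P(\sigma(X(T))\ge c+jB\rho(r))\le2e^{-j^2/D}$. Integration over $j$ yields (i).
\end{proof}

Corollary \ref{second} follows by applying Theorems \ref{th_one} and \ref{th_most} to the game in which the second player minimizes $-\sigma$.

\begin{proof}[Proof of Theorem \ref{th_all}]
We now place narrow barriers inside wide ones, in such a way that coarse lattices rarely meet the narrow barriers. Dividing $\sigma$ by $R$, we may assume that $R=1$. Put $p=3d+2$, $\lambda_0=1/2$, and $\lambda_k=\lambda_{k-1}^p$. For $k\ge1$ define a measure on $\mathbb R$ by
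$$\nu_k(G)=\sum_{N\le\lambda_{k-1}^{-3}}\ \sum_{x\in\Sigma_d^{1/N}}\bigl|\{t\in[0,T]:\Val(t,x)\in G\}\bigr|.$$
Its mass is at most $2^dT\lambda_{k-1}^{-3d}$. By (\ref{aver}) there is a set $G_k'=G(b_k,2\lambda_{k-1},\lambda_k)$ with
\begin{equation}\label{nu_k}
\nu_k(G'_k)\le2^dT\lambda_{k-1}.
\end{equation}
Put $G_0=\varnothing$, and let $G_k$ be the union of those components of $G_k'$ that do not meet $G_{k-1}$.

Two consecutive components of $G_k'$ are more than $\lambda_{k-1}$ apart and lie in an interval of length $3\lambda_{k-1}$. The components of $G_{k-1}$ have length $\lambda_{k-1}$ and are more than $3\lambda_{k-1}$ apart. So at least one of any two consecutive components of $G'_k$ is kept. Therefore every closed interval of length $4\lambda_{k-1}$ contains the left end of a component of $G_k$.

Suppose that $\Val(t,x)$ lies in at least one, but only finitely many, of the sets $G_k$. Take the largest such $k$, and let $a$ be the left end of the component of $G_k$ containing $\Val(t,x)$. If $W_a(t)\ne\varnothing$, let $\fu^*(t,x)$ aim at $a$. In all other cases let $\fu^*(t,x)$ be a fixed control. Only countably many levels occur. For each of them, the admissible quadruples $(t,x,w,u)$ form a Borel set with compact $(t,x)$-sections. Such a set has a Borel selector \cite[Theorem 18.18]{Kechris}, so $\fu^*$ can be chosen Borel.

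It is enough to consider $h\le\lambda_1^3$, since $B^*$ can be enlarged. Choose $k\ge1$ with $\lambda_{k+1}^3<h\le\lambda_k^3$, and a component $(a,a+\lambda_k)$ of $G_k$ with $0\le a-\Val(s,y)\le4\lambda_{k-1}$. This component does not meet $G_{k+1}$. Hence Lemma \ref{lm_cont} applies with $\lambda=\lambda_k$ and
$$E_x=\Bigl\{t:\Val(t,x)\in\bigcup_{j\ge k+2}G_j\Bigr\}.$$
For $j\ge k+2$ we have $N\le\lambda_{j-1}^{-3}$. So (\ref{nu_k}) gives
$$\sum_{x\in\Sigma^h_d}|E_x|\le\sum_{j\ge k+2}\nu_j(G_j)\le2^{d+1}T\lambda_{k+1}\le2^{d+1}T\lambda_k^3.$$
Thus $P(\sigma(X(T))\ge a+\lambda_k)\le C\lambda_k$, and $\E\sigma(X(T))\le\Val(s,y)+C'\lambda_{k-1}$, where $C$ and $C'$ depend only on the game. Finally, $\lambda_{k-1}=\lambda_{k+1}^{1/p^2}<h^\alpha$.
\end{proof}

\section{Sharpness of the estimates}\label{s_ex}

In this section we prove Theorem \ref{th_ex}. Let $T=10$, $U=[-1,1]$, and $V=[-1,1]\times[0,1]$. Consider the planar game
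\begin{equation}\label{example}
\dot q=\chi_1(t)u+\chi_2(t)v_1,\qquad\dot z=-\chi_2(t)(uv_1+v_2),\qquad\sigma=z+|q|,
\end{equation}
where $\chi_1(t)=(1-t)^+$ and $\chi_2(t)=\min\{1,(t-1)^+\}$. The initial states form the square $O=(-1/2,1/2)^2$. For $t\ge2$ this is a deterministic form of the hedging problem behind the stop-loss start-gain paradox \cite{CJ}.

To realize (\ref{example}) by particles, put
$$x=\Bigl(\frac13+\frac q{200},\ \frac13+\frac z{200},\ \frac13-\frac{q+z}{200}\Bigr).$$
Let $F(t,u,v)$ be the velocity of $x$ given by (\ref{example}). Then $|F_j|\le1$ and $\sum_jF_j=0$. Define
$$Q_{ij}=\frac{1+F_j}{3\max(x_i,1/6)},\qquad i\ne j.$$
Whenever all $x_i\ge1/6$, we have $(xQ)_j=\frac13\sum_{i\ne j}(F_j-F_i)=F_j$. Motions from $O$ stay in this region, because $|q|+|z|\le31$ along them. The matrix $Q$ is Lipschitz in $(t,x)$ and affine in each control separately, so the Isaacs condition holds by the minimax theorem.

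We have $\Val(0,q_0,c)=c$ for $(q_0,c)\in O$. Indeed, the control $v=0$ gives $\sigma\ge c$. Conversely, the first player can reach $q=0$ at time $1$ by using $u=-2q_0$. Afterwards the control $u=q/\sqrt{q^2+\varepsilon^2}$ keeps $z+\sqrt{q^2+\varepsilon^2}$ from increasing, up to a total error $O(\delta/\varepsilon)$.

Fix a feedback $\fu$. Let $S_0$ be the set of states in $O$ at which $\fu$ is optimal for the initial time $0$. Let $Z\subset[-1/2,1/2]$ be the closure of the projection of $S_0$ to the $z$-axis. The components of $\mathbb R\setminus Z$ are called \emph{gaps}, and $z+|q|$ is called the \emph{height} of the position $(t,q,z)$.

A position $P'$ is \emph{$\delta$-attainable} from $P$ if some motion from $P$, generated by $\fu$ with step $\delta$ and $h=0$, is at $P'$ at a time of its partition. This relation is transitive. For $t\ge1$ the control $v=0$ freezes the state, which has two consequences.
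\begin{itemize}
\item[(A1)] A position with $t\ge1$ that is $\delta$-attainable from $(0,q_0,c)$ has height at most $\Gamma_\delta(0,q_0,c)$.
\item[(A2)] If $(q_0,c)\in S_0$, then for every $\delta$ there are positions $(2,q,c)$, with $|q|$ arbitrarily small, that are $\delta$-attainable from $(0,q_0,c)$.
\end{itemize}
To get (A2), use $v=0$ with a step $\delta'\le\delta$, apply (A1), and let $\delta'\to0$.

The next lemma says that sufficiently short steps cannot carry the state appreciably above a level from $Z$.

\begin{Lm}\label{lm_fine}
Let $c\in Z$, and let $P=(t,q,z)$ satisfy $9\le t<10$, $|q|\le1$ and $c-1\le z+|q|<c$. For each $\varepsilon\in(0,1)$ there is $\delta'>0$ such that all positions $\delta'$-attainable from $P$ have height at most $c+\varepsilon$.
\end{Lm}

\begin{proof}
Choose $(q_0,c_0)\in S_0$ with $z+|q|<c_0<c+\varepsilon/2$, and then $\delta'$ with $\Gamma_{\delta'}(0,q_0,c_0)\le c+\varepsilon$. By (A1) it suffices to show that $P$ is $\delta'$-attainable from $(0,q_0,c_0)$.

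By (A2) we can attain $(2,q',c_0)$ with $|q'|<\min(1,c_0-z-|q|)$. Move from $q'$ to $q$ with $v=(\pm1,0)$. This takes time $|q-q'|\le2$ and changes the last coordinate by at most $|q|+|q'|$. So the last coordinate now lies in $(z,z+5]$. Lower it to $z$ with $v=(0,1)$. This is completed by time $9$, and we then use $v=0$ until time $t$.
\end{proof}

We now show that the second player can exploit this very property when longer steps are allowed.

\begin{Lm}\label{lm_cross}
Let $(q_0,c_0)\in S_0$.
\begin{enumerate}
\item $\Gamma_\delta(0,q_0,c_0)\ge c_0+\sqrt\delta/4$ for all sufficiently small $\delta$.
\item Let $\bar c\in Z$ and $0<\bar c-c_0\le1/56$. If the gaps $J\subset(c_0,\bar c)$ satisfy $\sum|J|^2<\delta/16$, then $\Gamma_\delta(0,q_0,c_0)\ge\bar c$.
\end{enumerate}
\end{Lm}

\begin{proof}
Let $\mathcal R$ be the closure of the set of positions $\delta$-attainable from $(0,q_0,c_0)$. By (A1), the points of $\mathcal R$ with $t>9$ have height at most $\Gamma_\delta(0,q_0,c_0)$. By (A2) and freezing, $(9+\frac18,0,c_0)\in\mathcal R$.

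\emph{Step 1: moves within $\mathcal R$.} Let $(t,q,z)\in\mathcal R$ and $9<t<t+\tau<10$. We claim the following.
\begin{itemize}
\item[(a)] $(t+\tau,q,z-\tau)\in\mathcal R$.
\item[(b)] If $\tau\le\delta$, there is $u\in[-1,1]$ such that $(t+\tau,q\pm\tau,z\mp u\tau)\in\mathcal R$ for both choices of sign.
\item[(c)] If in addition $0<|q|<1$ and $z+|q|\in Z$, then (b) holds with $u=\sgn q$.
\end{itemize}
Take attainable positions $P_n\to(t,q,z)$ such that $\fu(P_n)$ converges to some $u$. Applying $v=(0,1)$ from $P_n$ gives (a). One step of length $\tau$ with $v=(\pm1,0)$ gives (b).

For (c) we must choose $P_n$ so that $\fu(P_n)\to\sgn q$. Put $c=z+|q|$, and let $\varepsilon$ be small. By slightly lowering an attainable position close to $(t,q,z)$, we get an attainable position $P$ within $\varepsilon$ of $(t,q,z)$ whose height lies in $(c-\varepsilon^2,c)$. Take $\delta'$ from Lemma \ref{lm_fine} for $P$ and $\varepsilon^2$. Starting from $P$, apply $v=(\sgn q,0)$ for the time $3\varepsilon$, with step $\min(\delta,\delta')$. The height changes at the rate $1-u\sgn q$. If $u\sgn q\le1-\varepsilon$ on all steps, the final height would exceed $c+2\varepsilon^2$, contrary to Lemma \ref{lm_fine}. So $\fu\cdot\sgn q>1-\varepsilon$ at some attainable position within $O(\varepsilon)$ of $(t,q,z)$. This proves (c).

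\emph{Step 2: gaining height.} Let $(t,0,c)\in\mathcal R$, $t>9$, and $0<\omega\le1/4$. In Steps 2 and 3 we assume that the stated durations end before time $10$; this is checked when the steps are applied. Put
$$\tau=\min(\delta,\omega),\qquad\Phi=z+\frac{q^2}{8\omega}.$$
A move (b) changes $\Phi$ by
$$\pm\tau\Bigl(\frac q{4\omega}-u\Bigr)+\frac{\tau^2}{8\omega}.$$
Choose the sign so that the first term is nonnegative, and repeat until the height is at least $c+\omega$.

Throughout, $\Phi\ge c$, and the height equals $\Phi+|q|-q^2/(8\omega)$. If $2\omega\le|q|<3\omega$, the height is at least $c+3\omega/2$ and we stop. Hence $|q|<3\omega$ at every stage, and the height is at least $\Phi$. So we stop after at most $\lceil8\omega^2/\tau^2\rceil$ moves, that is, within the time $8\omega^2/\delta+9\omega$.

For $\omega=\sqrt\delta/4$ and small $\delta$, this time is at most $3/4$. Starting from $(9+\frac18,0,c_0)$, we obtain statement 1.

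\emph{Step 3: returning to the axis.} Suppose also that $c+\omega\in Z$. The last move of Step 2 exceeds the height $c+\omega$ by at most $2\tau\le2\omega$. Use (a) to descend to this height exactly. By (c) we can then move to $q=0$ at constant height, in finitely many moves of total duration less than $3\omega$. Thus
\begin{equation}\label{passage}
(t',0,c+\omega)\in\mathcal R\quad\text{for some }t'\in(t,\ t+8\omega^2/\delta+14\omega].
\end{equation}

\emph{Step 4: a chain of levels.} Fix $\varepsilon>0$ and define $c_0<c_1<\dots$ in $Z$ as follows. If $c_i<\bar c$, let $c_{i+1}$ be the largest point of $Z\cap(c_i,\min(c_i+\varepsilon,\bar c)]$. If this set is empty, then $c_i$ is the left end of a gap, and we let $c_{i+1}$ be its right end. Since $c_{i+2}>c_i+\varepsilon$, the chain reaches $\bar c$ in finitely many links.

Each link is a gap or has length at most $\varepsilon$. So, for small $\varepsilon$,
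$$\sum_i(c_{i+1}-c_i)^2\le\sum_{J\subset(c_0,\bar c)}|J|^2+\varepsilon(\bar c-c_0)\le\frac\delta{16}.$$
Apply (\ref{passage}) to each link, starting from $(9+\frac18,0,c_0)$. The total duration is at most $\frac8{16}+\frac{14}{56}=\frac34$. Hence $\mathcal R$ contains a point of height $\bar c$ with $9<t<10$, and statement 2 follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th_ex}]
(i) For states in $S_0$ this is statement 1 of Lemma \ref{lm_cross}. For the other states, $\Gamma_\delta-\Val$ is bounded away from zero.

(ii) Suppose that $Z$ contains an open interval. Then there is $(q_0,c_0)\in S_0$ with $c_0$ in this interval. Take $\bar c$ in the same interval with $0<\bar c-c_0\le1/56$. There are no gaps between $c_0$ and $\bar c$, so Lemma \ref{lm_cross} gives $\Gamma_\delta(0,q_0,c_0)\ge\bar c$ for every $\delta$. This contradicts optimality. Hence $Z$ is nowhere dense, and so is $S_0\subset(-1/2,1/2)\times Z$.

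(iii) Let $S_n$, $n\ge1$, be the set of $(q,c)\in O$ such that $\Gamma_\delta(0,q,c)\le c+n\rho(\sqrt\delta)$ for all $\delta\le1/n$. Then $S_n\subset S_0$. It suffices to show that the projection $Z_n$ of $S_n$ to the $z$-axis has outer measure $|Z_n|^*=0$. We may assume that $Z_n\neq\varnothing$.

Put $l(r)=n\rho(r)+r$, and fix $r_0>0$ with $r_0^2\le1/n$ and $l(r_0)\le1/56$. We claim that, for $c\in Z_n$ and $0<r\le r_0$,
\begin{equation}\label{many}
\sum_{J:\ \inf J\in[c,\,c+l(r)]}\min(|J|,r)^2\ge\frac{r^2}{16},
\end{equation}
where $J$ runs over the gaps. Suppose not. Then all the gaps in this sum are shorter than $r/4$. The point $c+n\rho(r)+r/2$ lies either in $Z$ or in one of these gaps. So there is $\bar c\in Z$ with $c+n\rho(r)<\bar c\le c+l(r)$. The gaps in $(c,\bar c)$ satisfy $\sum|J|^2<r^2/16$. Lemma \ref{lm_cross} with $\delta=r^2$ now contradicts the definition of $S_n$. This proves (\ref{many}).

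The left side of (\ref{many}) is a measurable function of $c\in\mathbb R$. Its integral equals $l(r)\sum_J\min(|J|,r)^2$, where $J$ runs over the gaps with a finite left end. By Markov's inequality,
$$\frac{|Z_n|^*}{16\,l(r)}\le\sum_J\min\Bigl(\frac{|J|}r,1\Bigr)^2.$$
Integrate over $r\in(0,r_0)$. The unbounded gap contributes $r_0$. A bounded gap contributes at most $2|J|$, and the bounded gaps have total length at most $1$. Therefore
$$|Z_n|^*\int_0^{r_0}\frac{dr}{l(r)}\le16(r_0+2).$$
By concavity, $l(r)\le(n+1/\rho(1))\rho(r)$ for $r\le1$. So the integral diverges, and $|Z_n|^*=0$.
\end{proof}

\section{Conclusion}

The memory of the control with guide strategy can be dispensed with. For a given initial position the error keeps its order. If one feedback has to be optimal in the differential game for nearly all initial positions, the attainable errors $\rho(r)$, with $r$ as in (\ref{r_def}), are exactly those satisfying (\ref{osgood}).

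Two questions remain. Our lower bound concerns the time step, and we have not shown that (\ref{osgood}) is necessary for the dependence on $h$ alone. We also do not know the best exponent in Theorem \ref{th_all}, or whether it can be made independent of $d$.

\end{document}
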